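# Pseudo-Substitutability: A Counterexample to Maximality and a One-Sided Maximal Domain for Pairwise Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guiñazú, Juarez, Manasero, Neme and Oviedo (2026) study finite many-to-many markets in which each doctor–hospital pair signs at most one contract. They show that pseudo-substitutable preferences guarantee a pairwise stable allocation, and they state that this domain is maximal. We show that the maximality theorem is false as stated: a hospital with two positions and four candidates can lie outside the domain and still admit a stable allocation whenever all other agents are pseudo-substitutable. We then give a short proof of a corrected theorem, using a strictly larger domain that we call *no-recall* preferences. Stable allocations exist when one side is pseudo-substitutable and the other is no-recall. When doctors may have any no-recall preferences, the pseudo-substitutable domain is the largest domain for hospitals that guarantees existence.

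## 1 Introduction

This paper asks in what sense pseudo-substitutability is needed for the existence of pairwise stable allocations in many-to-many matching with contracts. The condition is due to Guiñazú, Juarez, Manasero, Neme and Oviedo (2026), henceforth GJMNO. Their main result has two parts.

- **Existence** (their Theorem 1). If all agents are pseudo-substitutable, a pairwise stable allocation exists.
- **Maximality** (their Theorem 2 and Corollary 1). If a hospital is not pseudo-substitutable, it belongs to some market in which all other agents are pseudo-substitutable and no allocation is pairwise stable.

**The maximality statement is false, so it cannot be proved at the strength claimed.** Consider a hospital whose contracts $w,x,y,z$ involve four different doctors, with preference

$$P^\star:\ wx,\ yz,\ wy,\ wz,\ xy,\ xz,\ w,\ x,\ y,\ z,\ \emptyset .$$

The hospital has two positions and two favourite teams, $wx$ and $yz$. It is not pseudo-substitutable. Yet it causes no difficulty when doctors propose. It can hold every offer until a favourite team is complete, and then keep that team forever. No single rejected contract will tempt it, because the other team is two contracts away. Theorem 2 makes this precise.

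The example suggests the repair. An agent who receives offers only needs some way of handling them that never leaves her wanting a rejected contract back. We call such a preference *no-recall*. Theorem 1 proves existence when one side is pseudo-substitutable and the other is no-recall, which contains the existence theorem of GJMNO.

Theorem 3 proves their maximality statement with one change: the doctors in the constructed market are no-recall instead of pseudo-substitutable. The hypothesis on the hospital is unchanged. If the hospital has at most one contract with each doctor, then all other agents except one doctor can be taken substitutable. The counterexample shows that this exception cannot be removed in general.

The proof of Theorem 3 rests on an explicit formula for the only possible choice function of a substitutable sub-preference. A failure of the formula yields one market, checked in two cases. We need neither minimal sub-preferences nor a classification of complementarities. All proofs start from the definitions.

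### Related literature

The closest work is GJMNO, from which we take the model, the notions of sub-preference and pseudo-substitutability, and the question. Our correction has a precedent in Hatfield and Kojima (2008), who disproved the claim of Hatfield and Milgrom (2005) that substitutability is necessary for existence in many-to-one markets with contracts. Hatfield and Kominers (2017) prove a maximality theorem for substitutability when a pair may sign several contracts and sets of contracts may block. Creating instability through a rival hospital that draws doctors away is a standard device in these papers, and we use it too.

The proof of Theorem 1 is deferred acceptance (Gale and Shapley, 1962; Roth, 1984). The no-recall condition combines two earlier ideas. One is to restrict behaviour only along offer sequences that can occur, as in observable substitutability (Hatfield, Kominers and Westkamp, 2021; Bando, Hirai and Zhang, 2021). The other is to require only that *some* admissible choice preserve past rejections, as in the weak substitutability of Che, Kim and Kojima (2021). We apply both to locally optimal sets.

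Rooted circuits come from the theory of antimatroids and convex geometries (Dietrich, 1987; Korte, Lovász and Schrader, 1991), which Koshevoy (1999) linked to path-independent choice. We also use the known fact that a consistent, substitutable choice function comes from a strict preference. This amounts to extending the order of Blair (1988), and we include a proof.

Section 2 fixes notation. Section 3 presents the three theorems and a test for pseudo-substitutability. Section 4 relates them to the claims of GJMNO, and Section 5 concludes. The two appendices contain the remaining proofs.

## 2 Model and preliminaries

There are finite sets $D$ of doctors, $H$ of hospitals and $X$ of contracts. A contract $x$ joins a doctor $x_D$ and a hospital $x_H$. For $Y\subseteq X$, let $Y_a$ be the set of contracts in $Y$ involving agent $a$, and let $Y_D=\{x_D:x\in Y\}$. We write $Y+x$ for $Y\cup\{x\}$ and $Y-x$ for $Y\setminus\{x\}$.

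Two distinct contracts are *parallel* if they join the same two agents. A set is *feasible* if it contains no parallel pair. An *allocation* is a feasible subset of $X$.

Each agent $a$ has a strict preference $P_a$ over the feasible subsets of $X_a$. When a preference is given by a list, all unlisted sets rank below $\emptyset$. Likewise, if an agent is placed in a market where she has additional contracts, sets containing those contracts rank below $\emptyset$.

For any menu $Y\subseteq X_a$, let $C_a(Y)$ be its best feasible subset. Menus need not be feasible, as is standard and as in the examples of GJMNO, Sections 4.2–4.3. The function $C_a$ is *consistent*:

$$C_a(Y)\subseteq Y'\subseteq Y\quad\text{implies}\quad C_a(Y')=C_a(Y).$$

The preference, or its choice function, is *substitutable* if

$$Y'\subseteq Y\quad\text{implies}\quad C_a(Y)\cap Y'\subseteq C_a(Y').$$

A set $T\subseteq X_a$ is *acceptable* if $C_a(T)=T$. Thus $\emptyset$ is acceptable and infeasible sets are not. Agent $a$ *wants* $x\in X_a\setminus T$ at an acceptable set $T$ if $x\in C_a(T+x)$. Equivalently, $T+x$ contains an acceptable set that she prefers to $T$. If she does not want $x$, then $C_a(T+x)=T$. In particular, she wants $x$ whenever $T+x$ is acceptable.

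An allocation $A$ is *(pairwise) stable* if each $A_a$ is acceptable and no contract blocks it. A contract $x\notin A$ *blocks* if each of its two parties $a$ wants it at $A_a$. The set of stable allocations at the profile $P$ is $S(P)$.

Pairwise stability tests one new contract at a time, which motivates the next notion.

**Definition 1.** A set $T\subseteq Y$ is **locally optimal** in $Y\subseteq X_a$ if it is acceptable and $a$ wants no contract of $Y\setminus T$ at $T$. The collection of these sets is $L_a(Y)$.

By consistency, $C_a(Y)\in L_a(Y)$. We drop the subscript $a$ when the agent is clear, and write $C'$ for the choice function of a preference $P'$.

## 3 Pseudo-substitutability and no-recall preferences

We begin with the definition of GJMNO, expressed in the terms above.

**Definition 2.** A preference $P'_a$ is a **sub-preference** of $P_a$ if, for each set $T$ acceptable under $P'_a$:

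1. $T$ is acceptable under $P_a$;
2. each contract wanted at $T$ under $P_a$ is wanted at $T$ under $P'_a$.

A preference is **pseudo-substitutable** if it has a substitutable sub-preference.

Every preference is a sub-preference of itself, so substitutable preferences are pseudo-substitutable. In general, a sub-preference is a way of selecting local optima.

**Lemma 1.** *$P'_a$ is a sub-preference of $P_a$ if and only if $C'(Y)\in L(Y)$ for each $Y\subseteq X_a$, where $L$ is computed from $P_a$.*

*Proof.* The set $C'(Y)$ is locally optimal in $Y$ under $P'_a$. If Definition 2 holds, it is therefore locally optimal under $P_a$.

Conversely, let $T$ be acceptable under $P'_a$. Then $T=C'(T)\in L(T)$, which gives condition 1. If $x$ is not wanted at $T$ under $P'_a$, then $T=C'(T+x)\in L(T+x)$, which gives condition 2. ∎

In the next definition, $O$ represents the offers received so far and $T$ the offers still held.

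**Definition 3.** A preference $P_a$ is **no-recall** if there is a family $\Sigma_a$ of pairs $(T,O)$, each with $T\in L_a(O)$, such that:

1. $(\emptyset,\emptyset)\in\Sigma_a$;
2. if $(T,O)\in\Sigma_a$, $x\in X_a\setminus O$ and $T+x$ is feasible, then $(T',O+x)\in\Sigma_a$ for some $T'\subseteq T+x$.

**Remark 1.** Every pseudo-substitutable preference is no-recall. Take a substitutable sub-preference and the pairs $(C'(O),O)$. Lemma 1 gives local optimality, and substitutability gives $C'(O+x)\subseteq C'(O)+x$.

The following family provides both the counterexample and the key agent in the proof of the corrected theorem.

**Example 1.** Let $E\subseteq X_a$ be feasible. Fix nonempty subsets of $E$, called *teams*, such that $|M\setminus M'|\ge2$ for any two different teams $M,M'$. A *team preference* lists the teams first, in any order. It then lists the subsets of $E$ that contain no team, larger sets before smaller ones. The preference $P^\star$ has this form, with teams $\{w,x\}$ and $\{y,z\}$. ◇

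**Lemma 2.** *Under a team preference, $L(O)$ consists of the teams contained in $O$ if there are any, and equals $\{O\cap E\}$ otherwise. Every team preference is no-recall.*

*Proof.* The acceptable sets are exactly the listed ones, so contracts outside $E$ are never wanted. Nothing is wanted at a team $M$, since $M+x$ contains no other team. At a listed set $T$ that is not a team, each $x\in E\setminus T$ is wanted, since $T+x$ either contains a team or is a larger listed set. Such a $T$ is thus locally optimal in $O$ exactly when $T=O\cap E$. This proves the first assertion.

For the second, let $\Sigma$ contain all pairs $(T,O)$ with $T\in L(O)$. If $T$ is a team, take $T'=T$. Otherwise $T=O\cap E$, and any $T'\in L(O+x)$ is contained in $T+x$. ∎

Our first theorem shows that existence needs pseudo-substitutability on one side only. By Remark 1, it includes Theorem 1 of GJMNO.

**Theorem 1.** *If all agents on one side are pseudo-substitutable and all agents on the other side are no-recall, then $S(P)\ne\emptyset$.*

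*Proof.* The model is symmetric, so let the hospitals be pseudo-substitutable. Fix a substitutable sub-preference $P'_h$ for each hospital and a family $\Sigma_d$ for each doctor. We maintain sets $A\subseteq O\subseteq X$, with $R=O\setminus A$, such that

$$(A_d,O_d)\in\Sigma_d\ \text{ for each } d,\qquad A_h\subseteq C'_h(X_h\setminus R)\ \text{ for each } h. \tag{1}$$

Start with $A=O=\emptyset$. Suppose that $x\in C'_h(X_h\setminus R)\setminus A$ for some $h$, and let $d=x_D$. Then $x\notin O$. By (1), $A_h+x$ is feasible, so no contract of $A$ is parallel to $x$. Hence $A_d+x$ is feasible. Add $x$ to $O$, and replace $A_d$ by a set $T'\subseteq A_d+x$ given by Definition 3.

This step can only enlarge $R$. Each contract now in $A$ was chosen by its hospital from the old menu and still belongs to the new menu. Substitutability therefore preserves (1).

Since $O$ grows at each step, the process stops. At that point $A_d\in L_d(O_d)$ for each $d$. Also $A_h=C'_h(X_h\setminus R)\in L_h(X_h\setminus R)$ for each $h$, by Lemma 1. So every agent holds an acceptable set. A contract in $R$ is not wanted by its doctor, and a contract outside $O$ is not wanted by its hospital. Thus $A$ is stable. ∎

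We can now disprove Theorem 2 and Corollary 1 of GJMNO.

**Theorem 2.** *Let $P_h=P^\star$, where $w,x,y,z$ involve four different doctors. Then $P_h$ is not pseudo-substitutable. Nevertheless, $S(P)\neq\emptyset$ in every market containing $h$ in which all other agents are pseudo-substitutable.*

*Proof.* Suppose that $P'_h$ is a substitutable sub-preference, and let $E=\{w,x,y,z\}$. Take $r\in E$, and let $M$ be the team not containing $r$. Lemmas 1 and 2 give $C'(M+r)=M$, so $r\notin C'(E)$ by substitutability. As $r$ was arbitrary, $C'(E)=\emptyset$. But the same lemmas say that $C'(E)$ is a team, a contradiction.

In any market as in the statement, the doctors are pseudo-substitutable. The hospitals are no-recall, by Remark 1 and Lemma 2. Theorem 1 applies. ∎

Maximality is restored once doctors may use the whole domain that Theorem 1 allows them.

**Theorem 3.** *Suppose that $P_h$ is not pseudo-substitutable. Then there is a market containing $h$ in which every other hospital is substitutable, every doctor is no-recall, and $S(P)=\emptyset$. This market has at least one other hospital, at least two doctors, and a contract for every doctor–hospital pair. If no two contracts of $h$ are parallel, all doctors but one can be taken substitutable.*

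*Proof.* See Appendix A. ∎

Theorems 1 and 3 combine into an exact characterization.

**Corollary 1.** *$P_h$ is pseudo-substitutable if and only if $S(P)\ne\emptyset$ in every market containing $h$ whose other hospitals are pseudo-substitutable and whose doctors are no-recall.*

### 3.1 Circuits and the structure of pseudo-substitutable preferences

This subsection provides the test used to prove Theorem 3. Fix any preference $P_a$. A *circuit* is a subset of $X_a$ that is not acceptable, although all its proper subsets are.

**Lemma 3.** *Each circuit $Z$ contains a contract $r$, called its **root**, such that $L(Z)=\{Z-r\}$.*

*Proof.* Let $T\in L(Z)$. Since $Z$ is not acceptable, there is $r\in Z\setminus T$. This contract is not wanted, so $C(T+r)=T$. Then $T+r$ is not acceptable and must equal $Z$. Hence $T=Z-r=C(Z)$, which also shows that $T$ is unique. ∎

For $Y\subseteq X_a$, define

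$$F(Y)=Y\setminus\{r: r\text{ is the root of a circuit contained in }Y\}.$$

The function $F$ is substitutable by construction. The set $F(Y)$ contains no circuit, so all its subsets are acceptable. At any $T\subseteq F(Y)$, each contract of $F(Y)\setminus T$ is therefore wanted. Consequently,

$$T\in L(Y)\ \text{ and }\ T\subseteq F(Y)\quad\text{imply}\quad T=F(Y). \tag{2}$$

**Proposition 1.** *$P_a$ is pseudo-substitutable if and only if $F(Y)\in L(Y)$ for each $Y\subseteq X_a$. In that case, $F$ is the choice function of every substitutable sub-preference.*

*Proof.* See Appendix B. ∎

The last assertion is an explicit form of the uniqueness stated in Proposition 3 of GJMNO.

## 4 Positioning the results within the literature

### 4.1 Relationship to the earlier maximality argument

The argument in Appendix A of GJMNO passes to a minimal sub-preference. Their Lemma 2 then asserts that this sub-preference has an acceptable set in which removing one contract causes another to be dropped. This fails for $P^\star$. By our Lemmas 1 and 2, the acceptable sets of any sub-preference of $P^\star$ are exactly the subsets of $\{w,x,y,z\}$ of size at most two. Every subset of such a set is again acceptable.

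There is also a separate gap. Their argument concerns a profile $P'$ of sub-preferences, and $S(P')\subseteq S(P)$. Emptiness of $S(P')$ does not imply emptiness of $S(P)$.

### 4.2 Relationship to domains shared by both sides

Theorem 2 refutes maximality as GJMNO define it. One might hope for a weaker statement: existence fails once a new kind of preference is made available to any number of agents on both sides. With parallel contracts, this is false as well. The example is of the kind studied by Hatfield and Kominers (2019), in which the ranking of two parallel contracts depends on a third contract.

**Proposition 2.** *Consider the preference*

$$xy,\ zy,\ y,\ z,\ x,\ \emptyset,$$

*where $x,z$ are parallel and $y$ has a different counterpart. It is not pseudo-substitutable. Nevertheless, $S(P)\neq\emptyset$ whenever each agent, on either side, is pseudo-substitutable or has a preference of this form.*

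*Proof.* See Appendix B. ∎

## 5 Final remarks

Pairwise stability asks less of the side that receives offers than of the side that makes them. The no-recall condition suffices for the receiving side. Given that condition, pseudo-substitutability is exactly what the proposing side needs.

We have not characterized the preferences that guarantee existence when all other agents are pseudo-substitutable. Our results show that they include every no-recall preference, and so form a strictly larger class than the pseudo-substitutable one. We also do not claim that the no-recall domain is itself maximal.

## Appendix A: Proof of Theorem 3

By Proposition 1, there is $Y\subseteq X_h$ with $F(Y)\notin L_h(Y)$, where $F$ is computed from $P_h$. By (2),

$$\text{no subset of }F(Y)\text{ belongs to }L_h(Y). \tag{3}$$

Let $Q=Y\setminus F(Y)$. This set is nonempty, by (3) and because $L_h(Y)\neq\emptyset$. For each $r\in Q$, fix a circuit $Z_r\subseteq Y$ with root $r$.

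The idea is as follows. With all of $Y$ available, $h$ must sign some $r\in Q$. The market responds by confining $h$ to $Z_r$, where it cannot keep $r$. A doctor with a team preference ensures that only one root triggers this response.

**The market.** Keep $h$, its contracts and their doctors. Add a doctor $d^*$ and, for each $r\in Q$, two hospitals $h_r,g_r$ and the following contracts.

| Contract | Doctor | Hospital |
|---|---|---|
| $w_r$ | $r_D$ | $h_r$ |
| $t_r$ | $d^*$ | $h_r$ |
| $b_r$ | $d^*$ | $g_r$ |
| $p_{r,d}$, for each $d\in Y_D$ | $d$ | $g_r$ |

Each pair still without a contract receives one that belongs to no acceptable set of either party. Preferences are as follows.

- Hospital $h_r$ has the preference $t_r$-last list $w_r,\ t_r,\ \emptyset$, which is substitutable.
- Hospital $g_r$ lists $\{b_r\}$ first and then the sets of its $p$-contracts, larger before smaller. It chooses $b_r$ when available, and all available $p$-contracts otherwise. This is substitutable.
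- Let $B=\{b_r:r\in Q\}$. Doctor $d^*$ has a team preference on $\{b_r,t_r:r\in Q\}$ with teams $M_r=B-b_r+t_r$. For $s\ne r$ we have $M_s\setminus M_r=\{t_s,b_r\}$, so she is no-recall by Lemma 2.
- Doctors outside $Y_D\cup\{d^*\}$ find only $\emptyset$ acceptable, so they are substitutable.

It remains to describe a doctor $d\in Y_D$. Let $E_d$ consist of $Y_d$ together with her $w$- and $p$-contracts. Define a strict partial order on $E_d$, called *overriding*, by two rules:

- each $r\in Q_d$ overrides $w_r$;
- each $p_{r,d}$ overrides every $x\in Y_d\setminus Z_r$, and also $w_x$ when such an $x$ lies in $Q$.

Call a subset of $E_d$ *admissible* if it is feasible and none of its members overrides another. Doctor $d$ lists the admissible sets lexicographically by the following criteria, breaking remaining ties arbitrarily.

1. More $p$-contracts are better.
2. A contract with $h$ is better than none. Between two contracts with $h$, she follows the ranking of singletons under $P_h$ if the number of $p$-contracts is positive, and reverses it if that number is zero.
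3. More $w$-contracts are better.

An admissible set beats all its proper subsets, so her acceptable sets are exactly the admissible ones.

**Claim.** *Let $U$ be admissible and $e\in E_d\setminus U$.*

*(a) If a member of $U$ overrides $e$, then $d$ does not want $e$ at $U$.*

*(b) Otherwise she wants $e$, unless $U$ contains a contract parallel to $e$ that criterion 2 ranks above $e$.*

*Proof of the Claim.* (a) Here $e$ is not a $p$-contract. An admissible subset of $U+e$ that contains $e$ must omit the overriding member. It thus either loses a $p$-contract, or loses the contract with $h$ and gains only a $w$-contract. In both cases it is worse than $U$.

(b) Add $e$ to $U$, and delete the contracts that $e$ overrides or is parallel to. The result is admissible. Outside the stated exception, it beats $U$ by criterion 1, 2 or 3, according as $e$ is a $p$-contract, a member of $Y$, or a $w$-contract. ∎

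**These doctors are no-recall.** For $O\subseteq X_d$, let $m(O)$ be the set of members of $O\cap E_d$ that no member of $O$ overrides. By transitivity, every other member of $O\cap E_d$ is overridden by a member of $m(O)$. So (a) gives $m(O)\in L_d(O)$ whenever $m(O)$ is feasible. Moreover, $m(O+x)\subseteq m(O)+x$. The pairs $(m(O),O)$ with $m(O)$ feasible therefore satisfy Definition 3.

If $h$ has no parallel contracts, then (b) shows that $C_d(O)$ contains $m(O)$. Being admissible, it equals $m(O)$. Since $m$ is substitutable, every doctor other than $d^*$ is then substitutable.

**No allocation is stable.** Suppose that $A$ is stable, and put $T=A_h$. Then $T\subseteq Y$, since no doctor accepts any other contract of $h$. We make three observations.

(i) *$p_{r,d}\in A$ if and only if $b_r\notin A$.* Hospital $g_r$ never accepts both. If both are absent, then $p_{r,d}$ blocks, by (b).

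(ii) *$w_r\notin A$ if and only if a contract in $A$ overrides $w_r$.* One direction is admissibility. For the other, an absent $w_r$ that is not overridden blocks, by (b).

(iii) *$A_{d^*}\in L_{d^*}(O)$ for $O=B\cup\{t_r:w_r\notin A\}$.* We have $A_{d^*}\subseteq O$ because $h_r$ never accepts both $w_r$ and $t_r$. Each contract of $O\setminus A$ is wanted by its hospital, so stability means that $d^*$ does not want it.

The set $O$ contains $M_r$ exactly when $w_r\notin A$. By (iii) and Lemma 2, there are two cases.

**Case 1: $A_{d^*}=B$ and $w_r\in A$ for every $r\in Q$.** By (i), $A$ has no $p$-contract. By (ii), $T$ avoids $Q$, so $T\subseteq F(Y)$. By (3), $h$ wants some $x\in Y\setminus T$. No contract of $A$ overrides $x$.

Suppose that some $u\in T$ is parallel to $x$. The set $\{u\}\subseteq F(Y)$ is acceptable. If $h$ preferred $\{x\}$ to $\{u\}$, then $\{u,x\}$ would be a circuit in $Y$ with root $u$, contrary to $u\in F(Y)$. So $h$ prefers $\{u\}$ to $\{x\}$. Doctor $x_D$ holds no $p$-contract, so she ranks $x$ above $u$.

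Whether or not such a $u$ exists, (b) shows that $x_D$ wants $x$. Thus $x$ blocks.

**Case 2: $A_{d^*}=M_r$ for some $r\in Q$ with $w_r\notin A$.** By (i), the $p$-contracts in $A$ are exactly the $p_{r,d}$ with $d\in Y_D$. They override every contract of $Y\setminus Z_r$, so $T\subseteq Z_r$. They do not override $w_r$, because $r\in Z_r$. Hence (ii) gives $r\in T$. By Lemma 3, $T\notin L_h(Z_r)$, so $h$ wants some $x\in Z_r\setminus T$. No contract of $A$ overrides $x$.

Suppose that some $u\in T$ is parallel to $x$. Then $\{u,x\}$ is not acceptable, so it equals $Z_r$. It follows that $u=r$ and $C_h(Z_r)=\{x\}$, so $h$ prefers $\{x\}$ to $\{u\}$. Doctor $x_D$ holds a $p$-contract, so she also ranks $x$ above $u$.

Again (b) shows that $x_D$ wants $x$, and $x$ blocks.

Both cases contradict stability, so $S(P)=\emptyset$. ∎

## Appendix B: Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Let $P'_a$ be a substitutable sub-preference. For each circuit $Z\subseteq Y$ with root $r$, Lemmas 1 and 3 give $r\notin C'(Z)$, and so $r\notin C'(Y)$. Thus $C'(Y)\subseteq F(Y)$. Lemma 1 and (2) yield $F(Y)=C'(Y)\in L(Y)$.

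Conversely, suppose that $F(Y)\in L(Y)$ for each $Y$. If $F(Y)\subseteq Y'\subseteq Y$, then $F(Y)\in L(Y')$ and $F(Y)\subseteq F(Y')$. By (2), $F(Y')=F(Y)$. Hence $F$ is consistent as well as substitutable. By Lemma 1, it remains to find a strict preference whose choice function is $F$.

Call $T$ *fixed* if $F(T)=T$. Fixed sets are acceptable, hence feasible. For a fixed set $T$, let

$$N(T)=\{x\in X_a:F(T+x)=T\}.$$

Rank the fixed sets by decreasing $|N(T)|$, with ties broken arbitrarily, and put all other feasible sets below them. Given $Y$, the set $U=F(Y)$ is fixed by consistency. It suffices to show that $N(T)\subsetneq N(U)$ for every other fixed $T\subseteq Y$.

Let $x\in N(T)$. If $x\notin Y$, then $x\notin F(T+x)$, so $x\notin F(Y+x)$ by substitutability. Thus $F(Y+x)\subseteq Y$, whether or not $x\in Y$. Consistency gives $F(Y+x)=U$ and then $F(U+x)=U$. Hence $x\in N(U)$.

Finally, $U\not\subseteq T$, since otherwise consistency would give $T=F(T)=U$. Any $x\in U\setminus T$ lies in $N(U)$. It also lies in $F(T+x)$ by substitutability, so it is not in $N(T)$. ∎

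*Proof of Proposition 2.* The only circuit in $\{x,y,z\}$ is $\{x,z\}$, with root $x$. So $F(\{x,y,z\})=\{y,z\}$, and $x$ is wanted at this set. By Proposition 1, the preference is not pseudo-substitutable.

Call agents with a preference of this form *special*. Define a substitutable profile $P'$ as follows. Each non-special agent receives a substitutable sub-preference. For a special agent $a$, let $a'$ be the other party to her parallel pair. Name that pair $u,v$ so that, if $a'$ is not special, $P'_{a'}$ ranks $\{u\}$ above $\{v\}$. Give $a$ the substitutable preference

$$P'_a:\ uy,\ vy,\ y,\ u,\ v,\ \emptyset,$$

which has the same acceptable sets as $P_a$.

By Theorem 1, there is $A\in S(P')$. Every agent finds her part of $A$ acceptable under $P$. If a contract blocks $A$ under $P$, some party $a$ wants it under $P_a$ but not under $P'_a$. Then $a$ is special, she holds her contract $u$, and the blocking contract is her $v$.

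Her counterpart $a'$ must be special too. Otherwise $v\notin C'_{a'}(\{u,v\})$, so $v\notin C'_{a'}(A_{a'}+v)$ by substitutability, and $a'$ does not want $v$ under $P_{a'}$ either. Since $a'$ holds $u$ and wants $v$, these two contracts are also her own parallel pair.

Replace $u$ by $v$ in $A$. Each of the two agents now holds her choice from her old set plus $v$, so neither wants $u$ back. No other block is created, because a special agent wants her third contract whenever she lacks it, whichever parallel contract she holds. Different blocking contracts involve disjoint pairs of agents. Making all these replacements therefore gives an allocation in $S(P)$. ∎
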